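\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\PX}{\mathbb{P}_X}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Bc}{\overline{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\ct}{ct}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}

\title{M-estimators of location under an upper curvature bound:\\ the exact radius of uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how widely data may be spread, in a space of curvature at most $\Delta$, before an M-estimator of location can fail to be unique. The loss need not be convex. The threshold is the radius of the smallest ball of the three-dimensional model space in which four weighted points can produce a saddle of the risk. Below it, every stationary point in the data ball is a global minimizer, and the minimizer is unique apart from a degeneracy for collinear data. This holds in all complete CAT$(\Delta)$ spaces, and on Riemannian manifolds within half the injectivity radius. Above the threshold, uniqueness fails for a finite non-collinear sample. As consequences, a loss $\rho$ gives uniqueness on the whole open hemisphere if and only if $\rho'(t)/\sin t$ is non-decreasing, and the threshold for the Tukey, Welsch, Cauchy and Andrews losses is the inflection point of the loss over explicit ranges of curvature.
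\end{abstract}

\section{Introduction}

A center of non-Euclidean data is usually defined by minimizing an average loss of the distances to the observations. The squared loss gives the Fr\'echet mean, and losses that grow more slowly give robust alternatives. Inference about such a center starts from knowing that it is a single point.

\begin{definition}
Let $\PX$ be a probability measure on a metric space $(M,d)$ and let $\rho$ be a loss. The \emph{risk} and the \emph{population M-functional} are
\[
F(m)=\int\rho\{d(x,m)\}\,d\PX(x),\qquad E=\arg\min_{m\in M}F(m).
\]
When $\PX$ is the empirical measure of $x_1,\dots,x_n$, we write $E_n$ for $E$ and call its elements \emph{sample M-estimators}.
\end{definition}

Uniqueness is classically obtained by confining the data to a ball. Suppose that the curvature is at most $\Delta$, and put $D=\pi/\sqrt\Delta$, with $D=\infty$ for $\Delta\le0$. Leaving the injectivity radius aside, Afsari \cite{Af}, following Kendall \cite{Ke}, showed that the radius $D/2$ suffices for $\rho(t)=t^p$ with $p\ge2$, and that $D/4$ suffices for $1<p<2$. Lee and Jung \cite[Theorem 2]{LJ} extended this to classes of convex losses. They obtain $D/2$ if $\rho'(0)=0$ and $\rho''$ is continuous, positive and non-decreasing. They obtain $D/4$ for more general convex losses, provided the data are not on one geodesic. In singular spaces, power losses are treated in \cite{Y1,Y2}, recent quantitative results for the squared loss up to $D/2$ are in \cite{BBS,S2}, and convex losses with concave derivative in Hadamard spaces are treated in \cite{S1}.

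These results assume a convex loss, and they do not say how the best radius depends on the loss. For the Huber loss, the optimality of $D/4$ was already questioned in \cite{LJH}. For redescending losses, Euclidean results such as \cite{KT} rest on conditions on the shape of the distribution. This article finds the best radius for every non-decreasing loss satisfying a mild regularity condition.

\section{The radius of uniqueness of M-functionals}

We work in either of two settings.
\begin{itemize}
\item $M$ is a connected, complete Riemannian manifold with sectional curvature at most $\Delta$. We put $L=\min\{D,r_{\rm inj}(M)\}$.
\item $M$ is a complete CAT$(\Delta)$ space, not necessarily locally compact. We put $L=D$.
\end{itemize}
See \cite{Ch,BH} for background. Measures are Borel and concentrated on separable sets. Open and closed balls are written $B_r(p)$ and $\Bc_r(p)$. The simply connected $k$-dimensional space of constant curvature $\Delta$ is $\M^k_\Delta$. Let $\sn$ solve $\sn''+\Delta\sn=0$ with $\sn(0)=0$ and $\sn'(0)=1$, and put $\cs=\sn'$ and $\ct=\cs/\sn$.

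Our standing condition on the loss is as follows.
\begin{itemize}
\item[(C)] $\rho(t)=\int_0^t\psi$, where $\psi\ge0$ is absolutely continuous on compact subintervals of $[0,\infty)$, and $T:=\inf\{t>0:\psi(t)=0\}\in(0,\infty]$.
\end{itemize}
We allow $\psi(0)>0$. The condition holds for the $L_p$ ($p\ge1$), Huber, log-cosh, Tukey, Welsch, Cauchy and Andrews losses. It also holds for every loss in \cite[Theorem 2]{LJ}, because a continuous monotone function that is differentiable off a countable set is absolutely continuous. We write
\[
h(t)=\psi'(t)/\psi(t)
\]
for those $t\in(0,\min\{T,D\})$ at which $\psi$ is differentiable. Statements about $h$ refer to these $t$ only.

The first step is to confine the minimizers.

\begin{proposition}\label{prop:loc}
Suppose that (C) holds and $\supp(\PX)\subset\Bc_r(p_0)$ with $r<L/2$. Then $\inf_MF=\inf_{\Bc_r(p_0)}F$. If also $2r<T$, then $E\subset\Bc_r(p_0)$.
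\end{proposition}

The proof is in Appendix A. We next describe the obstruction to uniqueness.

\begin{definition}\label{def:R}
A \emph{saddle} consists of a point $m\in\M^3_\Delta$ and at most four points $x_i=\Exp_m(t_iu_i)$, with $|u_i|=1$, such that for some weights $a_i>0$ and some unit vector $v$,
\begin{equation}\label{eq:saddle}
\sum_ia_iu_i=0,\qquad \sum_ia_iQ_i<0,\qquad
Q_i:=h(t_i)\ip{u_i}{v}^2+\ct(t_i)\{1-\ip{u_i}{v}^2\}.
\end{equation}
The \emph{saddle radius} $R=R(\rho,\Delta)$ is the supremum of the $r\in[0,D/2]$ such that no open ball of radius $r$ contains all the points of a saddle.
\end{definition}

Condition \eqref{eq:saddle} says that the risk of $\sum_ia_i\psi(t_i)^{-1}\delta_{x_i}$ has zero gradient at $m$ and a negative second derivative in the direction $v$. Taking $u_1=-u_2=v$ gives
\begin{equation}\label{eq:two}
R\le(s+t)/2\quad\text{whenever }h(s)+h(t)<0.
\end{equation}
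If $T<D$, then $\log\psi(t)\to-\infty$ as $t\uparrow T$, so $h$ is unbounded below near $T$, and \eqref{eq:two} applies with arbitrarily small $s$. Hence $2R\le\min\{T,D\}$ in all cases.

Our assumption on the distribution is the following.
\begin{itemize}
\item[(A)] $\supp(\PX)\subset\Bc_r(p_0)$ for some $p_0\in M$ and some $r<\min\{R(\rho,\Delta),L/2\}$.
\end{itemize}
A point is \emph{stationary} if the right derivative of $F$ is non-negative along every geodesic leaving it. We call $\PX$ \emph{collinear} if there are $m,q$ with $0<d(m,q)<L$ such that every support point lies on a minimizing geodesic containing $m$ and $q$. On a manifold, a collinear distribution is supported on a single geodesic.

\begin{theorem}[Uniqueness of the population M-functional]\label{thm:main}
Under (C) and (A), the set $E$ is non-empty and equals the set of stationary points in $\Bc_r(p_0)$. It is a singleton in each of the following cases:
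\begin{enumerate}
\item[(a)] $\PX$ is not collinear;
\item[(b)] $h(s)+h(t)>0$ whenever $s+t\le2r$.
\end{enumerate}
\end{theorem}

The proof is in Appendix B. By \eqref{eq:two}, the weak form of the inequality in (b) is automatic. Equality occurs for the absolute loss, whose minimizers can fill a segment. Empirical measures give the sample version.

\begin{corollary}[Uniqueness of sample M-estimators]
Suppose that (C) holds and that $x_1,\dots,x_n$ lie in a closed ball of radius $r<\min\{R,L/2\}$. If their empirical measure is not collinear, or if condition (b) holds, then the sample risk has exactly one stationary point in that ball, and this point is the only sample M-estimator.
\end{corollary}

The radius $R$ cannot be enlarged for any loss.

\begin{theorem}[Optimality]\label{thm:sharp}
Suppose that (C) holds, $k\ge3$ and $r>R(\rho,\Delta)$. Then there is a finite sample in an open ball of radius $r$ in $\M^k_\Delta$, not contained in a geodesic, for which $E_n$ has at least two points.
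\end{theorem}

The proof is in Appendix C. Definition~\ref{def:R} is a finite-dimensional extremal problem, which we solve in several cases in Appendix D.

\begin{theorem}[Values of the radius]\label{thm:values}
Suppose that (C) holds.
\begin{enumerate}
\item[(a)] For $\Delta>0$, we have $R=D/2$ if and only if $\psi(t)/\sin(\sqrt\Delta\,t)$ is non-decreasing on $(0,D)$. For $\Delta\le0$, we have $R=\infty$ if and only if $\rho$ is convex.
\item[(b)] The following values hold for $c>0$.
\begin{center}
\begin{tabular}{llll}
\toprule
Loss & $\psi(t)$, up to a constant factor & Curvature & $R(\rho,\Delta)$\\
\midrule
Tukey & $t(1-t^2/c^2)^2\,1_{t\le c}$ & $\Delta\le\pi^2/c^2$ & $c/\sqrt5$\\
Welsch & $t\exp(-t^2/c^2)$ & $\Delta\le4/c^2$ & $c/\sqrt2$\\
Cauchy & $t/(c^2+t^2)$ & $\Delta\le1/c^2$ & $c$\\
Andrews & $\sin(t/c)\,1_{t\le\pi c}$ & any $\Delta$ & $\frac12\min\{\pi c,D\}$\\
\bottomrule
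\end{tabular}
\end{center}
\item[(c)] Let $\Delta=1$ and let $\rho$ be convex. Then $R\ge\pi/4$, with equality for the absolute loss. If $h\ge\frac12\tan^2\delta$ on $(0,\delta)$ for some $\delta\in(0,\pi/4]$, then $R\ge\arctan(1/\cos\delta)>\pi/4$.
\end{enumerate}
For the losses in (a) with $\Delta>0$ and those in (b), condition (b) of Theorem~\ref{thm:main} holds for every $r<R$.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item[(a)] Theorems~\ref{thm:main} and \ref{thm:values} contain \cite[Theorem 2]{LJ} for bounded supports, and so in every case where the radius in that theorem is finite. Their hypothesis for $D/2$ implies $h(t)\ge1/t$, whereas the exact requirement for $\Delta>0$ is $h(t)\ge\ct(t)$, which some non-convex losses meet. For $\Delta>0$, their radius $D/4$ is strictly improved for every convex loss with $\liminf_{t\downarrow0}h(t)>0$. For example, the log-cosh loss has $R\ge\arctan\sqrt2$ when $\Delta=1$.
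\item[(b)] For $\Delta\le0$, the radii in the table are twice those obtained by keeping all distances within the range where $\rho$ is convex. The Euclidean Welsch entry is the familiar unimodality of a mixture of $N(x,\sigma^2I)$ laws whose centers lie in a ball of radius $\sigma$.
\item[(c)] Several ideas in the proofs are borrowed. The reflection in Proposition~\ref{prop:loc}, and the plan of showing that all critical points are local minima, come from \cite{Af} and are also used in \cite{LJ}. Inequality \eqref{eq:invex} is invexity in the sense of Hanson \cite{Ha}, and its derivation by separation parallels \cite{ML}. The topological argument for Theorem~\ref{thm:sharp} is in the spirit of Vlasov's work on Chebyshev sets \cite{Vl}.
\end{enumerate}
\end{remark}

\section{Conclusion}

Under an upper curvature bound, uniqueness of an M-estimator of location is decided by a second-derivative test on four points of a three-dimensional model space. Neither convexity of the loss nor smoothness of the space is needed. Within the resulting radius, any solution of the estimating equation in the data ball is a global minimizer. The optimality proved here concerns the class of all spaces with the given curvature bound, and is attained by the model spaces of dimension at least three. A particular manifold may allow a larger radius, and we have not tried to improve the injectivity radius term.

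\appendix

\section{Proof of Proposition \ref{prop:loc}}

We use three standard facts, valid in both settings.
\begin{itemize}
\item[(G1)] Points at distance less than $L$ are joined by a unique minimizing geodesic, and balls of radius less than $L/2$ are convex.
\item[(G2)] Suppose that a minimizing geodesic from $x$ to $y$ lies in $B_L(m)$. Let $\tilde m,\tilde x,\tilde y\in\M^3_\Delta$ satisfy $d(\tilde m,\tilde x)=d(m,x)$, $d(\tilde m,\tilde y)=d(m,y)$ and $\angle_{\tilde m}(\tilde x,\tilde y)\le\angle_m(x,y)$. Then $d(\tilde x,\tilde y)\le d(x,y)$.
\item[(G3)] The completed tangent cone at $m$ is CAT$(0)$. If $0<d(x,m)<L$, the right derivative of $d(x,\cdot)$ along a unit-speed geodesic leaving $m$ in the direction $\xi$ is $-\cos\angle_m(x,\xi)$.
\end{itemize}
For manifolds see \cite{Ch}; there (G2) follows from Rauch's theorem, by which $\Exp_{\tilde m}\circ\Log_m$ does not increase lengths in $B_L(m)$. For CAT$(\Delta)$ spaces see \cite[II.1.4, II.1.7, II.3.6, II.3.19]{BH}. If the triangle in (G2) has perimeter at least $2D$, the claim is trivial, since model triangles have perimeter at most $2D$.

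\begin{proof}[Proof of Proposition \ref{prop:loc}]
Let $b=d(p_0,p)>r$. It suffices to find $p'\in\Bc_r(p_0)$ with $d(x,p')<d(x,p)$ for all $x\in\Bc_r(p_0)$. Indeed, this gives $F(p')\le F(p)$, and the inequality is strict if $2r<T$, since $d(x,p')\le2r$.

If $b>2r$, take $p'=p_0$. Otherwise choose $r'\in(r,L/2)$ with $2r'\le b+r$. Let $p'$ be the point of the segment $[p_0,p]$ at distance $2r'-b\in(0,r]$ from $p_0$.

Suppose that $d(x,p)\le d(x,p')$ for some $x\in\Bc_r(p_0)$. The triangle $p'xp$ has perimeter at most $2(r+2r'-b)+2(b-r')<2L$, so it lies in $B_L(p')$. Place $\tilde p_0,\tilde p',\tilde p$ on a model geodesic with the same spacing as $p_0,p',p$. Place $\tilde x$ at distance $d(x,p')$ from $\tilde p'$, making the angle $\alpha=\angle_{p'}(x,p)$ with $\tilde p$. Since $\angle_{p'}(x,p_0)\ge\pi-\alpha$, (G2) gives
\[
d(\tilde x,\tilde p_0)\le r,\qquad d(\tilde x,\tilde p)\le d(x,p)\le d(\tilde x,\tilde p').
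\]
But the bisector of $\tilde p'$ and $\tilde p$ is at distance $r'>r$ from $\tilde p_0$, so $\Bc_r(\tilde p_0)$ lies strictly on the side of $\tilde p'$. This is a contradiction.
\end{proof}

\section{Auxiliary lemmas and a proof of Theorem \ref{thm:main}}

We prove the theorem in $\M=\M^3_\Delta$ and then transfer it to $M$. Assume $R>0$ and fix $B=B_R(o)\subset\M$. All distances in $B$ are less than $\min\{T,D\}$. For $m\in B$ and $x=\Exp_m(su)\in B$ with $s=d(x,m)>0$, put
\[
G_m(x)=\psi(s)u,\qquad H_{m,v}(x)=\psi'(s)\ip uv^2+\psi(s)\ct(s)\{1-\ip uv^2\}.
\]
These are the negative gradient of $\rho\{d(x,\cdot)\}$ at $m$ and, where $\psi'(s)$ exists, its second derivative in the unit direction $v$.

\begin{lemma}\label{lem:sep}
Let $G:\mathcal A\to\mathbb R^3$ and $H:\mathcal A\to\mathbb R$ be maps on a set $\mathcal A$, and suppose that the convex cone generated by $G(\mathcal A)$ is $\mathbb R^3$. Suppose that $\sum a_iH(x_i)\ge0$ for all finite sums with $a_i\ge0$ and $\sum a_iG(x_i)=0$. Then $H+\ip\lambda G\ge0$ on $\mathcal A$ for some $\lambda\in\mathbb R^3$.
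\end{lemma}

\begin{proof}
The function $P(y)=\inf\{\sum a_iH(x_i):a_i\ge0,\ \sum a_iG(x_i)=y\}$ is sublinear, never $+\infty$, and zero at the origin. It is therefore finite and has a linear minorant $-\ip\lambda\cdot$. Finally, $H(x)\ge P(G(x))$.
\end{proof}

By a \emph{density} we mean a bounded probability density $\varphi$ with compact support in $B$. Its risk is denoted by $F_\varphi$.

\begin{lemma}\label{lem:dens}
Let $\varphi$ be a density supported in $B_{r'}(o)$, where $r'<R$. Then $F_\varphi$ has exactly one critical point in $\Bc_{r'}(o)$. This point minimizes $F_\varphi$ on that ball, and the sublevel sets of $F_\varphi$ in the ball are path connected.
\end{lemma}

\begin{proof}
The function $F_\varphi$ is $C^2$ on $B$, with gradient $-\int G_m\varphi$ and Hessian $\int H_{m,v}\varphi$. To see this, fix $t_*<2R$ and choose $C^1$ functions $\psi_n$ with $\psi_n(0)=0$ and
\[
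\int_0^{t_*}\big(|\psi_n-\psi|+t^2|\psi_n'-\psi'|\big)\,dt\to0.
\]
The formulas hold for $\psi_n$. Since $\varphi$ is bounded and the polar volume element is $\sn^2(t)\,dt\,du$, the risks, gradients and Hessians converge uniformly over those $m$ within distance $t_*$ of every support point.

Fix $m$ and $v$. Lemma~\ref{lem:sep} applies to $G_m$ and $H_{m,v}$ on the subset of $B\setminus\{m\}$ where the latter is defined. Indeed, if its hypothesis failed for some finite set of points, it would fail at a vertex of the polytope $\{a\ge0:\sum a_i=1,\ \sum a_iG_m(x_i)=0\}$. A vertex has at most four non-zero coordinates, so it gives a saddle in $B$, and hence in a smaller ball. This contradicts the definition of $R$.

Thus $H_{m,v}+\ip\lambda{G_m}\ge0$ almost everywhere on $B$. For fixed $s$, the left side is a polynomial in $u$ whose values at $\pm u$, for $u\perp v$, add up to $2\psi(s)\ct(s)$. Unless $s=D/2$, it therefore vanishes only on a null set of directions. So the inequality is strict almost everywhere. Integrating it against $\varphi$ shows that the Hessian is positive definite at every critical point.

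On the boundary of the convex ball $\Bc_{r'}(o)$, the negative gradient points strictly inward. There are finitely many critical points in the ball, and every trajectory of the negative gradient flow converges to one of them. Their basins are disjoint and relatively open, and the ball is connected, so there is only one. Following the flow proves the other assertions.
\end{proof}

\begin{lemma}\label{lem:invex}
For all $m,q\in B$ there is $\lambda\in T_m\M$ such that $\psi(0)|\lambda|\le\rho\{d(m,q)\}$ and
\begin{equation}\label{eq:invex}
\Lambda(x):=\rho\{d(x,q)\}-\rho\{d(x,m)\}+\ip\lambda{G_m(x)}\ge0\qquad(x\in B\setminus\{m\}).
\end{equation}
If $\mu$ is a probability measure on $\Bc_r(o)$ with $r<R$, then every stationary point in $B$ is a global minimizer, and the set $E$ of minimizers is connected.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sep} to the set of densities, with $G(\varphi)=\int G_m\varphi$ and $H(\varphi)=F_\varphi(q)-F_\varphi(m)$. The cone generated by these vectors is convex and dense, so it is the whole space. The other hypothesis follows from Lemma~\ref{lem:dens}, with $r'$ large enough. We obtain $\int\Lambda\varphi\ge0$ for all $\varphi$, which gives \eqref{eq:invex} by continuity. Letting $x\to m$ from the direction $-\lambda$ gives the bound on $|\lambda|$.

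Stationarity of $m$ means that $|\int_{x\ne m}G_m\,d\mu|\le\psi(0)\mu\{m\}$. We can therefore define $G_m(m)$ so that
\begin{equation}\label{eq:balance}
|G_m(m)|\le\psi(0),\qquad\int G_m\,d\mu=0.
\end{equation}
Then $\Lambda(m)\ge0$ as well, and $F(q)-F(m)=\int\Lambda\,d\mu\ge0$. By Proposition~\ref{prop:loc}, $m\in E$.

The same proposition shows that $E$ is a compact subset of $\Bc_r(o)$. Take $r'\in(r,R)$ and densities supported in $B_{r'}(o)$ that converge weakly to $\mu$. Their risks converge uniformly on $\Bc_{r'}(o)$. By Lemma~\ref{lem:dens}, for each $\epsilon>0$, any two points of $E$ are joined by a path in that ball on which $F\le\min F+\epsilon$. If $E$ were the union of two non-empty compact sets at distance $2\delta>0$, every path between them would cross the set of points at distance $\delta$ from the first. On that compact set $F$ is bounded away from $\min F$, a contradiction.
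\end{proof}

The next lemma settles the case of equality. A \emph{line} is a complete geodesic of $\M$.

\begin{lemma}\label{lem:rigid}
Let $\mu$ be a probability measure on $\Bc_r(o)$, $r<R$, with more than one minimizer. Then $\supp(\mu)\cup E$ lies on one line, and $h(s)+h(t)\le0$ for some $s,t$ with $s+t\le2r$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (two minimizers).} Let $m\ne q$ belong to $E$, and let $x\in\supp(\mu)$ lie off the line $\gamma$ through them. Put $s=d(x,m)$, $t=d(x,q)$, $\ell=d(m,q)$, $\theta=\angle_m(x,q)$ and $w=\psi/\sn$. We claim that
\begin{equation}\label{eq:pair}
\rho(s)-\rho(t)=w(t)\sn(s)\sn(\ell)\cos\theta,\qquad(\cs(s),\cs(t))\ne(0,0).
\end{equation}
Take $\lambda$ and $G_m(m)$ as in \eqref{eq:invex} and \eqref{eq:balance}. Since $\int\Lambda\,d\mu=0$, the function $\Lambda$ attains its minimum value $0$ at every point of $\supp(\mu)\setminus\{m\}$, and also at $m$ if $m$ is an atom.

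Suppose that the component $\lambda_\perp$ of $\lambda$ normal to $\gamma$ is non-zero. Rotating a point about $\gamma$ changes only the term $\ip{\lambda_\perp}{G_m}$ of $\Lambda$. At a support point off $\gamma$, this term has a local minimum along the circle of rotation, so it is negative. It is zero on $\gamma\setminus\{m\}$. If $m$ is an atom, then $\Lambda(m)=0$ and $\psi(0)|\lambda|\le\rho(\ell)$ force $G_m(m)=-\psi(0)\lambda/|\lambda|$, so the term is non-positive at $m$. As $\mu(\gamma)<1$, this contradicts \eqref{eq:balance}.

Hence $\lambda$ is tangent to $\gamma$, and $\Lambda=\rho(t)-\rho(s)+A\psi(s)\cos\theta$ for a constant $A$. With $s$ fixed, the law of cosines gives $\partial t/\partial(\cos\theta)=-\sn(s)\sn(\ell)/\sn(t)$. Minimality at $x$ thus gives $A\psi(s)=w(t)\sn(s)\sn(\ell)$, and $\Lambda(x)=0$ is the identity in \eqref{eq:pair}.

If $\cs(s)=\cs(t)=0$, then $\Delta>0$ and $\theta=\pi/2$. Move $x$ slightly farther from $m$ along the same ray. The new distances satisfy $\cs(t')=\cs(s')\cs(\ell)>\cs(s')$, so $\Lambda=\rho(t')-\rho(s')<0$. This is impossible, and \eqref{eq:pair} is proved.

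\textbf{Step 2 (three minimizers).} Suppose that the support contains three points not on a line. The set $E$ is infinite, since it is connected. If, for each of the three points, $E$ were covered by two lines through that point, the pigeonhole principle would give two points of $E$ whose line contains all three. So there are $x\in\supp(\mu)$ and $m_1,m_2,m_3\in E\setminus\{x\}$ lying on three different lines through $x$.

Write $m_i=\Exp_x(s_ie_i)$ with $s_i=d(x,m_i)$, and put
\[
y_i=\sn(s_i)e_i,\qquad c_i=\cs(s_i),\qquad f_i=\rho(s_i).
\]
The $y_i$ are pairwise linearly independent, and $c_i^2+\Delta|y_i|^2=1$. By \eqref{eq:pair}, at most one $c_i$ is zero. The five-part formula of trigonometry reads
\[
\sn\{d(m_i,m_j)\}\cos\angle_{m_i}(x,m_j)=\sn(s_i)c_j-c_i\sn(s_j)\ip{e_i}{e_j}.
\]
It turns \eqref{eq:pair} into
\begin{equation}\label{eq:matrix}
(f_i-f_j)/w(s_j)=c_j|y_i|^2-c_i\ip{y_i}{y_j},
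\end{equation}
which is also true for $i=j$.

Choose $\alpha\in\mathbb R^3\setminus\{0\}$ with $\sum\alpha_i=\sum\alpha_if_i=0$. Put $N=\sum\alpha_i|y_i|^2$ and $Y=\sum\alpha_ic_iy_i$, so that $\sum\alpha_ic_i^2=-\Delta N$. Multiplying \eqref{eq:matrix} by $\alpha_i$ and summing gives $\ip Y{y_j}=c_jN$. Multiplying this by $\alpha_jc_j$ and summing gives $|Y|^2=-\Delta N^2$. By the Cauchy--Schwarz inequality, $c_j^2N^2\le-\Delta N^2|y_j|^2$, that is, $N^2\le0$. Thus $N=0$ and $Y=0$.

At least two $\alpha_i$ are non-zero, so some $\alpha_ic_i$ is non-zero. By $Y=0$ and pairwise independence, all three are. With $\beta_i=\alpha_ic_i^2\ne0$ and the distinct vectors $z_i=y_i/c_i$, we get
\[
\sum\beta_i=0,\qquad\sum\beta_iz_i=0,\qquad\sum\beta_i|z_i|^2=0.
\]
So one $z_i$ is a proper convex combination of the other two, with equality in Jensen's inequality for $|\cdot|^2$. This is impossible. Hence the support lies on a line $\gamma$.

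\textbf{Step 3 (the collinear case).} From a point of $B\setminus\gamma$, the directions to the support lie in an open half-space, so that point is not stationary. Therefore $E$ is a segment of $\gamma$. Identify $\gamma\cap B$ with an interval. The function $F(\tau)=\int\rho(|\tau-x|)\,d\mu(x)$ is constant on $E$, and the distributional second derivative of $\rho(|\cdot|)$ is $\psi'(|\cdot|)+2\psi(0)\delta_0$. By Fubini's theorem, almost every $\tau\in E$ is a non-atom at which $\int\psi'(|\tau-x|)\,d\mu(x)$ exists and is at most $0$.

Fix such a $\tau$ in the interior of $E$. As $F'(\tau)=0$, the restrictions $\nu_-$ and $\nu_+$ of $\psi(|\tau-x|)\,d\mu(x)$ to the two sides of $\tau$ have the same positive mass. Consequently
\[
\iint\{h(\tau-x)+h(x'-\tau)\}\,d\nu_-(x)\,d\nu_+(x')\le0.
\]
Since $x'-x\le2r$, the last assertion follows.
\end{proof}

The final lemma moves a stationary point from $M$ to $\M$. The tangent cone of $M$ need not be linear, so some work is needed to preserve stationarity.

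\begin{lemma}\label{lem:flat}
Let $X\sim\PX$ take values in $\Bc_r(p_0)\subset M$, where $r<L/2$. Let $m\ne q$ lie in this ball, with $m$ stationary. Then there are points $\tilde m,\tilde q$ and a random point $\tilde X$, all in one closed ball of radius $r$ in $\M$, such that $\tilde m$ is stationary for the law of $\tilde X$ and, almost surely,
\[
d(\tilde m,\tilde q)=d(m,q),\qquad d(\tilde X,\tilde m)=d(X,m),\qquad d(\tilde X,\tilde q)\le d(X,q).
\]
\end{lemma}

\begin{proof}
Put $S=d(X,m)$. On the completed tangent cone at $m$, define $g_x(\xi)=|\xi|\cos\angle_m(x,\xi)$ for $x\ne m$, and $g_m(\xi)=-|\xi|$. Each $-g_x$ is a Busemann function or a distance function on a CAT$(0)$ space. So $g_x$ is concave and $1$-Lipschitz, and it is positively homogeneous. By (G3) and dominated convergence, stationarity gives $\mathbb E[\psi(S)g_X(\xi)]\le0$ for all $\xi$.

Let $v$ and $e$ be the unit directions from $m$ to $q$ and to $p_0$, taking $e=v$ if $p_0=m$. The convex hull $C$ of their rays is a ray, a flat sector of angle less than $\pi$, or a line. Identify $C$ isometrically with a convex cone in $\mathbb R^2$, and set
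\[
K_x=\{y\in\mathbb R^2:|y|\le1,\ \ip yv\ge g_x(v),\ \ip ye\ge g_x(e)\}.
\]
At a relative interior point $\xi$ of $C$, take a supergradient $y$ of $g_x|_C$ in the span of $C$. Then $|y|\le1$, and homogeneity gives $\ip y\cdot\ge g_x$ on $C$, with equality at $\xi$. Thus $K_x\ne\emptyset$ and, by continuity,
\[
\min_{y\in K_x}\ip y\xi\le g_x(\xi)\qquad(\xi\in C).
\]
The random vectors $Y$ with $Y\in K_X$ almost surely form a convex, weakly compact subset of $L^2$. For each $\xi$ in the segment $[v,e]$, a measurable choice of minimizers gives such a $Y$ with $\mathbb E[\psi(S)\ip Y\xi]\le0$. By the minimax theorem, one $Y$ works for all these $\xi$. So $\bar y=\mathbb E[\psi(S)Y]$ satisfies $\ip{\bar y}v\le0$ and $\ip{\bar y}e\le0$.

We can arrange that $\bar y=0$. If $\bar y\ne0$, put $n=-\bar y/|\bar y|$ and $Z=\max\{-\ip Yn,0\}$. Then $\mathbb E[\psi(S)Z]\ge|\bar y|$, so $\vartheta=|\bar y|/\mathbb E[\psi(S)Z]$ lies in $(0,1]$. Replace $Y$ by $Y+\vartheta Zn$. This shrinks the negative $n$-component, so it does not increase $|Y|$. It does not decrease $\ip Yv$ or $\ip Ye$. The new vector therefore lies in $K_X$, and its weighted mean is zero.

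With an independent symmetric sign $\varepsilon$, let $U=(Y,\varepsilon\sqrt{1-|Y|^2})$. This is a unit vector in $\mathbb R^3=T_{\tilde m}\M$, and $\mathbb E[\psi(S)U]=0$. Define
\[
\tilde X=\Exp_{\tilde m}(SU),\qquad\tilde q=\Exp_{\tilde m}\{d(m,q)v\},\qquad o=\Exp_{\tilde m}\{d(m,p_0)e\}.
\]
Then \eqref{eq:balance} holds at $\tilde m$, so $\tilde m$ is stationary. Since $Y\in K_X$, the angles that $U$ makes with $v$ and $e$ are at most the corresponding angles in $M$. The angle between $v$ and $e$ is unchanged. Now (G1) and (G2) give $d(\tilde X,\tilde q)\le d(X,q)$ and $\tilde X,\tilde q\in\Bc_r(o)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $K=\Bc_r(p_0)$. Minimizers are stationary, and they lie in $K$ by Proposition~\ref{prop:loc}. Conversely, let $m\in K$ be stationary and let $q\in K\setminus\{m\}$. With $\tilde F$ the risk of $\tilde X$, Lemmas~\ref{lem:flat} and \ref{lem:invex} give
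\[
F(q)\ge\tilde F(\tilde q)\ge\tilde F(\tilde m)=F(m).
\]
Hence $m\in E$.

Suppose that $q\in E$ too. Then equality holds throughout, so $\tilde m$ and $\tilde q$ both minimize $\tilde F$. Also $d(\tilde X,\tilde q)=d(X,q)$ almost surely, since $\rho$ is strictly increasing on $[0,2r]$. By Lemma~\ref{lem:rigid}, condition (b) fails, and one of the three distances among $\tilde X,\tilde m,\tilde q$ is the sum of the other two. The same is then true of $X,m,q$ almost surely. By continuity, every support point lies on a minimizing geodesic containing $m$ and $q$, so (a) fails as well.

It remains to prove that $E\ne\emptyset$. On a manifold, $K$ is compact. In a CAT$(\Delta)$ space, let $(m_n)\subset K$ be a minimizing sequence, and suppose that it has no convergent subsequence. Passing to a subsequence, we may assume that $d(m_n,m_{n+1})\ge\delta>0$, and that $d(x,m_n)$ converges for every $x$ in the separable set $\supp(\PX)$.

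The ultrapower $K^\omega$ is a complete CAT$(\Delta)$ space \cite[I.5.53, II.3.10]{BH}. It contains $K$ and lies within distance $r$ of $p_0$. Since $\PX$ is tight and the integrands are uniformly Lipschitz, the risk at a point $(q_n)$ of $K^\omega$ is $\lim_\omega F(q_n)$. So $(m_n)$ and $(m_{n+1})$ are distinct minimizers in $K^\omega$. By the argument just given, applied in $K^\omega$, each support point lies on a minimizing geodesic with them. Being equidistant from them, it is their unique midpoint. Thus $\PX$ is a point mass, and then $E\ne\emptyset$ trivially.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
\textbf{Case I ($R=D/2<\infty$).} The ball contains a neighborhood of an equator of the sphere. Take three linearly independent points close to that equator, together with their antipodes. The risk is invariant under the antipodal map, so its minimizers come in pairs.

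\textbf{Case II ($R<D/2$).} We may assume $r<D/2$. Some ball $B_r(o)\subset\M^k_\Delta$ contains a saddle with base point $m$. Put $K=\Bc_r(o)$, and let $\mu_0$ be the probability measure proportional to $\sum_ia_i\psi(t_i)^{-1}\delta_{x_i}$. Its risk has zero gradient at $m$, but $m$ is not a local minimizer.

Let $n_0,\dots,n_k$ be unit vectors at $m$ forming a regular simplex. Put $y_j=\Exp_m(\epsilon n_j)$, where $2\epsilon<\min\{T,D\}$ and $\Bc_\epsilon(m)\subset B_r(o)$. Let $\Sigma$ be the simplex of probability measures $\nu=\sum\nu_j\delta_{y_j}$, and put $\Phi(\nu)=\sum\nu_jn_j$. The map $\Phi:\partial\Sigma\to\mathbb R^k\setminus\{0\}$ is not null-homotopic. Consider the measures $(1-\tau)\nu+\tau\mu_0$, with risks $F_{\nu,\tau}$, indexed by
\[
Z=(\partial\Sigma\times[0,1])\cup(\Sigma\times\{1\}).
\]
This is a topological $k$-disc with boundary $\partial\Sigma\times\{0\}$. We claim that
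\begin{enumerate}
\item[(i)] $F_{\nu,\tau}(m)>\min_KF_{\nu,\tau}$ for all $(\nu,\tau)\in Z$;
\item[(ii)] $F_{\nu,0}(p)>\min_KF_{\nu,0}$ whenever $\nu\in\partial\Sigma$, $p\in K$ and $\Log_mp=-\theta\Phi(\nu)$ with $\theta\ge0$.
\end{enumerate}
For $\tau=1$, (i) holds by the choice of $\mu_0$. For $\tau<1$, the gradient at $m$ is $-(1-\tau)\psi(\epsilon)\Phi(\nu)\ne0$.

If (ii) failed, then $\theta>0$ by (i). By Proposition~\ref{prop:loc}, $p$ would be a global minimizer lying in $\Bc_\epsilon(m)$. Choose $l$ with $\nu_l=0$. Since $\ip{n_j}{n_l}=-1/k$ for $j\ne l$, the totally geodesic hyperplane through $m$ normal to $n_l$ strictly separates $p$ from the atoms of $\nu$. Reflecting $p$ in it strictly decreases the distance to each atom. These distances are at most $2\epsilon<T$, so the risk strictly decreases. This proves (ii).

By compactness, (i) and (ii) persist if the risks are changed by a sufficiently small amount, uniformly on $Z\times K$. We use this to pass to samples. List the points $x_i,y_j$ as $z_0,\dots,z_N$, and take a path $\Gamma:[0,N]\to B_r(o)$ with $\Gamma(j)=z_j$. Let $W_j(\nu,\tau)$ be the sum of the weights attached to $z_0,\dots,z_j$. Form the sample
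\[
\Gamma\Big(\sum_{j=0}^{N-1}\min\{1,\max\{0,i-nW_j\}\}\Big),\qquad i=1,\dots,n,
\]
and add three fixed points of $B_r(o)$ that are not on a geodesic. This sample depends continuously on $(\nu,\tau)$. Its empirical measure is within $O(1/n)$ of $(1-\tau)\nu+\tau\mu_0$ in total variation, uniformly on $Z$. For large $n$, the sample risks therefore satisfy (i) and (ii).

Suppose that each of these samples has a unique M-estimator $\hat m(\nu,\tau)$. It lies in $K$ by Proposition~\ref{prop:loc}, and it is continuous by compactness. By (i), $\Log_m\hat m$ maps the disc $Z$ into $\mathbb R^k\setminus\{0\}$, so its restriction to the boundary is null-homotopic. By (ii), the straight-line homotopy from this restriction to $\Phi$ avoids $0$. This is a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:values}}

\begin{proof}
We begin with two observations. First, $R(\rho,\Delta)\ge R(\rho,\Delta')$ for $\Delta\le\Delta'$. Indeed, $\M^3_\Delta$ is a CAT$(\Delta')$ space, and a saddle gives a stationary point that is not a minimizer, so Theorem~\ref{thm:main} applies.

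Second, positive curvature can be rescaled to $\Delta=1$. In that case, consider a saddle in $B_r(o)$ with $r\le\pi/2$, and write $o=\Exp_m(be)$ with $|e|=1$ and $0\le b<r$. The law of cosines gives
\begin{equation}\label{eq:ball}
\cos b\cos t_i+\sin b\sin t_i\ip{u_i}e>\cos r.
\end{equation}
Multiplying by $a_i/\sin t_i$, summing, and using $0<\cos b\le1$, we obtain
\begin{equation}\label{eq:sum}
\sum_ia_i\cot t_i>\cos r\sum_i\frac{a_i}{\sin t_i}\ge0.
\end{equation}

(a) Let $\Delta=1$. If $\psi/\sin$ is non-decreasing, then $h\ge\cot$, so $Q_i\ge\cot t_i$. By \eqref{eq:sum}, no open hemisphere contains a saddle. Moreover, $h(s)+h(t)\ge\cot s+\cot t>0$ for $s+t<\pi$.

Conversely, let $R=\pi/2$, so that $T\ge\pi$. Suppose that $h(t)<\cot t$ for some $t$. Take coplanar $u_1,u_2,u_3$ at mutual angles $2\pi/3$, take $v\perp u_3$ in their plane, and let $a_i=1$ and $t_1=t_2=t$. Choose $t_3\in(0,\pi)$ so that $2\cot t+\cot t_3$ is positive and small. Then
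\[
\sum Q_i=\tfrac32\{h(t)-\cot t\}+2\cot t+\cot t_3<0.
\]
For $-2\cot t<A<\cot t_3$, the vector $m-Au_3\in\mathbb R^4$ has positive inner product with $m$ and with each $x_i=(\cos t_i)m+(\sin t_i)u_i$. So this saddle lies in an open hemisphere, a contradiction. Hence $h\ge\cot$, and absolute continuity shows that $\psi/\sin$ is non-decreasing.

For $\Delta\le0$ we have $\ct>0$, so a convex loss has no saddles. Conversely, $R=\infty$ forces $T=\infty$, and $h\ge0$ by \eqref{eq:two}.

(b) \textbf{Andrews.} Here $h(t)=c^{-1}\cot(t/c)$ is the function $\ct$ for curvature $c^{-2}$. For $\Delta\ge c^{-2}$, part (a) gives $R=D/2$. For smaller $\Delta$, monotonicity gives $R\ge\pi c/2=T/2$, which is also an upper bound. Finally, $h(s)+h(t)>0$ for $s+t<\pi c$.

For the other three losses, let $r$ be the tabulated value. Since $h<0$ just to the right of $r$, \eqref{eq:two} gives $R\le r$. By monotonicity and scaling, it suffices to exclude saddles in $B_r(o)$ when $\Delta=1$, with $c=2$, $1$ and $\pi$ for the Welsch, Cauchy and Tukey losses respectively. In each case $r<\pi/2$.

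\textbf{Welsch and Cauchy.} Here $h(t)$ equals $(2-t^2)/(2t)$ and $(1-t^2)/\{t(1+t^2)\}$ respectively. In both cases $h(t)\ge(r^2-t^2)/(2t)$. Hence
\[
h(s)+h(t)\ge\frac{(s+t)(r^2-st)}{2st}>0\qquad(s+t<2r).
\]
Since $\sin s/s$ decreases on $(0,\pi)$, we also have
\[
\cos t-\cos r=\int_t^r\frac{\sin s}s\,s\,ds\le\frac{\sin t}t\cdot\frac{r^2-t^2}2 .
\]
Thus $Q_i\ge\min\{h(t_i),\cot t_i\}\ge(\cos t_i-\cos r)/\sin t_i$, and \eqref{eq:sum} gives $\sum a_iQ_i>0$.

\textbf{Tukey.} Here $r=\pi/\sqrt5$, and $h(t)=1/t-4t/(\pi^2-t^2)$ is decreasing with $h(r)=0$. A direct calculation gives
\begin{equation}\label{eq:tukey}
h(s)+h(t)=\frac{(s+t)\big[5(st-r^2)^2+\pi^2\{4r^2-(s+t)^2\}\big]}{st(\pi^2-s^2)(\pi^2-t^2)},
\end{equation}
which is positive for $s+t<2r$ and non-negative for $s+t=2r$. Next,
\[
\cot t=\frac1t-\sum_{n\ge1}\frac{2t}{n^2\pi^2-t^2},\qquad
\sum_{n\ge2}\frac1{n^2\pi^2-t^2}\le\frac3{4\pi^2}\le\frac1{\pi^2-t^2}.
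\]
Hence $h\le\cot$, and $Q_i\ge h(t_i)$.

We claim that $h(t)\sin t$ is a concave function of $\cos t$. Integration shows that
\[
h(t)\sin t=\int_0^1(1-4\cos\pi\sigma)\cos(\sigma t)\,d\sigma .
\]
Put $y=(1-\cos t)/2$. The identity $\cos(\sigma t)={}_2F_1(-\sigma,\sigma;\frac12;y)$ and Euler's product for the sine give
\[
\cos(\sigma t)=1-\sum_{n\ge1}b_n(\sigma)\sin(\pi\sigma)\,y^n,\qquad
b_n(\sigma)=C_n\,\sigma\prod_{j\ge n}(1-\sigma^2/j^2)^{-1},
\]
with constants $C_n>0$. Each $b_n$ is positive and increasing on $(0,1)$. Pairing $\sigma$ with $1-\sigma$ shows that $\int_0^1b_n\sin(\pi\sigma)\cos(\pi\sigma)\,d\sigma\le0$. So all non-constant coefficients of $h(t)\sin t$, as a power series in $y$, are negative. This proves the claim.

If $b=0$, then every $t_i<r$ and every $Q_i>0$. Otherwise put $A=h(r-b)>0$. We have
\[
h(t)\sin t\ge A\,\frac{\cos b\cos t-\cos r}{\sin b}\qquad(r-b\le t\le r+b).
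\]
Indeed, equality holds at $t=r-b$, the inequality at $t=r+b$ follows from \eqref{eq:tukey}, and the right side is affine in $\cos t$. With \eqref{eq:ball}, this gives $h(t_i)\ge-A\ip{u_i}e$ when $t_i\ge r-b$. The same holds when $t_i<r-b$, since then $h(t_i)\ge A$. Summing gives $\sum a_iQ_i\ge0$.

(c) Since $h\ge0$, a saddle must have some $t_i>\pi/2$. Hence $R\ge\pi/4$.

For the absolute loss, take orthonormal $v,v'$. Let $u_{1,2}=\pm(\cos\eta)v+(\sin\eta)v'$ and $u_3=-v'$, with weights $1,1,2\sin\eta$ and distances $\epsilon,\epsilon,\pi/2+\epsilon$. Then $\sum a_iQ_i=2\sin^2\eta\cot\epsilon-2\sin\eta\tan\epsilon$, which is negative for small $\eta>0$. This saddle lies in a ball of radius $\pi/4+2\epsilon$, so $R=\pi/4$.

For the last claim, put $A=\frac12\tan^2\delta$ and $r=\arctan(1/\cos\delta)$, so that $\cot2r=-A\cot r$. A saddle in $B_r(o)$ has $b+r>\pi/2$, and hence $\cos b<\sin r$. There are three possibilities for each $i$.
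\begin{itemize}
\item If $t_i<\delta$, then $h(t_i)\ge A$ and $\cot t_i\ge1\ge A$, so $Q_i\ge A$.
\item If $\delta\le t_i\le\pi/2$, then $Q_i\ge0$. Also $\cos b\cos t_i\le\sin r\cos\delta=\cos r$, so $\ip{u_i}e>0$ by \eqref{eq:ball}.
\item If $t_i>\pi/2$, then $Q_i\ge\cot2r$, and $\ip{u_i}e>\cot r$ by \eqref{eq:ball}.
\end{itemize}
In each case $Q_i+A\ip{u_i}e\ge0$. Summing with the weights $a_i$ contradicts \eqref{eq:saddle}.
\end{proof}

\end{document}
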